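# A Polynomial-Time Approximation Scheme for Restless Bandits with Setup Costs and Action-Independent Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discounted scheduling of $K$ fully observed restless projects on one server, with arbitrary sequence-independent setup costs and no setup delays, when the projects evolve independently of the actions taken. For every fixed $\varepsilon>0$ we construct a randomized policy whose loss, relative to the optimum without setup costs, is within a factor $1+\varepsilon$ of the least possible. Its time per period is polynomial in $K$ and in the discount horizon. The policy needs only a simulator, and the projects may be correlated. Unless PSPACE $=$ BPP, the time cannot also be polynomial in $1/\varepsilon$, even for independent projects with a common setup cost.

**Keywords.** restless bandits, setup costs, optimal switching, approximation schemes, nested simulation

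## 1 Introduction

One server is shared among projects $k=1,\dots,K$. In period $t=0,1,\dots$, project $k$ occupies an observed state $X_k(t)$ and costs $h_k^1(X_k(t))$ if worked on, or $h_k^0(X_k(t))$ if rested. At most one project is worked on at a time. Each time work on project $k$ begins, a *setup cost* $d_k>0$ is paid. Initially nothing is set up. Costs are discounted by a factor $0<\beta<1$, and $H\triangleq1/(1-\beta)$ is the *discount horizon*.

We study *action-independent dynamics*: a project moves in the same way whether or not it is served, as the quality of a channel or the price of a fuel does. Without setup costs the myopic rule is then optimal, so all the difficulty comes from the setups.

Call idling *option* $0$, with $d_0=0$, and working on project $k$ option $k$. Let $c_t(k)\ge0$ be the excess of the total period-$t$ cost under option $k$, excluding setups, over that under the cheapest option. A nonanticipative policy $\pi$ choosing options $k_t$ has *loss*

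$$f^\pi\triangleq\mathbb E^\pi\Big[\sum_{t\ge0}\beta^t\big(c_t(k_t)+d_{k_t}1\{k_t\ne k_{t-1}\}\big)\Big],\qquad k_{-1}=0.\tag{1}$$

This is its cost minus the optimal cost without setups. Put $f^*\triangleq\inf_\pi f^\pi$.

We treat (1) in a wider setting. The costs $c_t(k)\in[0,\infty]$, with $\min_kc_t(k)<\infty$, may be any functions of an observed, uncontrolled Markov chain on a countable set, the *environment*. This allows correlated and history-dependent projects, and states in which a project cannot be served. The environment is accessed through a *simulator*, which samples one transition from a given state and reports the costs.

General restless bandits are PSPACE-hard [1], and setup costs destroy the optimality of index rules even for classic bandits [2]. Building on [3,4], Niño-Mora [5] proposed marginal productivity index policies as a tractable way to schedule restless projects with setups; see [6] for the classic case. This leaves the question of how close to optimal a tractable policy can be.

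The index policy itself can be far off. Suppose that work earns $2$ on a project that is up and $0$ on one that is down. Project 1 is always up, project 2 is up only in period $0$, and project 3 is up from period $1$ on. Let $d_1=n$, $d_2=d_3=1$ and $H=2n$. The initial indices are $3/2$, $1$ and at most $0$. The index policy therefore loses at least $n$, whereas $f^*\le2$.

Constant-factor guarantees are known for other bandit models with switching costs [7,8]. Problem (1) is a stochastic metrical task system [9] on a weighted star. For such systems, an $O(\log K)$ guarantee holds under arbitrary correlations [10]. Near-optimal policies can be found in time polynomial in the number of environment states [11], but that number is exponential in $K$ here. For the related unweighted paging problem, the algorithm of [12] is within a factor $2$ of the best online policy [13]. Nested simulation gives approximation schemes for optimal stopping [14], and additive guarantees for multistage packing and convex programs [15,16].

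We prove (Theorem 3) that for each fixed $\varepsilon>0$ there is a randomized policy with

$$f^\pi\le(1+\varepsilon)f^*$$

that uses a number of operations and simulator calls per period polynomial in $K$ and $H$. The bound does not involve the number of states or the sizes of the costs. If the $h_k^a$ are nonnegative, the same ratio holds for the total cost. Theorem 4 rules out a fully polynomial scheme unless PSPACE $=$ BPP. The degree of our polynomial grows very quickly with $1/\varepsilon$, so the result settles approximability but is not a practical algorithm. We do not treat setup delays, several servers or action-dependent dynamics.

The obstacle is that setup costs can span logarithmically many relevant scales, and a decision at one scale depends on what can be achieved at the smaller ones. A recursion over scales can afford only a constant factor more simulation per scale. Yet a constant number of samples leaves a constant error at each scale, and these errors compound. We resolve this by charging a wage for computation and lowering the wage at each successive scale. The saving pays for the sampling errors (Theorem 1).

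We borrow sparse sampling from [17], dominating distributions from [12], and shifting from [18]. Our nested blocks resemble those of the parking permit problem [19], and our sequential test is in the spirit of tests of power one [20].

## 2 Lookahead and the price of computation

Until Section 3.3, problems are undiscounted and last at most $T$ periods. A *session* is a maximal run of periods on one option. A policy starts *afresh* if nothing is set up when it starts. Running time counts simulator calls, random draws and elementary real operations.

### 2.1 Finite lookahead

Consider a simulable $m$-stage decision process with at most $A$ actions and stage costs in $[0,Y]$. *Sparse sampling* [17] estimates the value of an action by drawing $N$ transitions and averaging the stage cost plus the recursively estimated optimal value of the next state. For an action that ends the process, we allow instead an estimate in $[0,Y]$ with mean absolute error at most $\zeta$.

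**Lemma 1.** *The expected largest error in the estimated action values at a state is at most $e\triangleq m(AmY/\sqrt N+\zeta)$. Acting greedily on fresh estimates at each stage loses at most $2me$ in expectation.*

*Proof.* Each of the at most $A$ averages deviates from its mean by at most $mY/\sqrt N$ in expectation. Each mean differs from the true action value by at most the error bound for the next stage. Induction gives the first claim. A greedy choice loses at most twice the largest error, which gives the second. ∎

**Lemma 2.** *Consider a problem with $O(K)$ options, all with setup cost at least $d>0$, in which setup and one-period costs are at most $Y$. Suppose that a polynomial-time fallback policy, started afresh in any period, surely costs at most $u$. Let $z_t$ be the optimal expected cost when starting afresh in period $t$.*

*Then one can estimate $z_t$ with mean absolute error at most $\zeta$, and run a policy of expected cost at most $z_t+\zeta$. For fixed $u/d$ and $u/\zeta$, the time is polynomial in $K$, $T$ and $Y/\zeta$.*

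*Proof.* Fix $0<\eta\le d$. A *lazy* policy decides only at epochs, the first being the initial period. If it picks option $k$ at epoch $s$, the next epoch is the first $s'>s$ with $c_{s+1}(k)+\dots+c_{s'}(k)>\eta$.

Let $\pi$ be optimal, and let a lazy policy copy $\pi$'s option at each epoch. It pays no more in setups. Between epochs it pays at most $\eta$ more than $\pi$, and does so only if $\pi$ switches. Its expected excess is therefore at most $\eta u/d$.

Moreover, $\pi$ pays at least $\eta$ in each interval $(s,s']$. So epoch $m+1$ occurs with probability at most $u/(m\eta)$, and using the fallback from then on adds at most $u^2/(m\eta)$. Choose $\eta$ and then $m$ so that the two losses total at most $\zeta/2$. The resulting $m$ depends only on $u/d$ and $u/\zeta$. Now apply Lemma 1 with epochs as stages. ∎

### 2.2 A test with a work budget

A *vote* is a random experiment that returns yes or no and uses a random number of units of *work*, at least one. The outcome and the work may be dependent. Let $p$ be the probability of yes and $\bar w$ the expected work.

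Given a budget $B$, the *test* runs rounds $s=1,2,\dots$. Round $s$ draws $8^{s+1}$ independent votes.

- If the work of the round is about to exceed $2^{-s}B$, the test halts and *accepts*.
- If the round is completed and the fraction of yes votes is below $\lambda_s\triangleq\frac14+2^{-s}$, the test halts and *rejects*.
- Otherwise the next round begins.

The test always halts and uses at most $B$ work.

**Lemma 3.** *Let $\alpha$ be the probability of acceptance. For an absolute constant $c_0$:*

(a) *if $p\ge9/10$, then $\alpha\ge1/2$;*

(b) *if $p\le1/10$, then $\alpha\le c_0\bar w/B$;*

(c) *for every $p$, the expected work is at most $c_0\bar w+2B\alpha$.*

*Proof.* Put $q_0=1$, $q_s=\exp(-2^s)$ for $s\ge1$, and $c_0=\sum_{s\ge1}q_{s-1}8^{s+1}2^s$. Without the budget, Hoeffding's inequality bounds by $q_s$ the probability that the fraction in round $s$ deviates from $p$ by $2^{-s-2}$ or more in a given direction.

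Let $s^*\le\infty$ be the first $s$ with $p\ge\lambda_s+2^{-s-2}$. A round $s\ge s^*$, once reached, rejects with probability at most $q_s$. Since $\sum_{s\ge1}q_s<1/2$, round $s^*$ is reached with probability at most $2\alpha$. If $p\ge9/10$ then $s^*=1$, which proves (a).

For $s\le s^*-2$ we have $p<\lambda_{s+1}+2^{-s-3}\le\lambda_s-2^{-s-2}$. Hence each round $s<s^*$ is reached with probability at most $q_{s-1}$. These rounds use at most $c_0\bar w$ expected work, and the later rounds use at most $2B\alpha$. This proves (c).

If $p\le1/10$ then $s^*=\infty$. By Markov's inequality, round $s$, once reached, exhausts its budget with probability at most $8^{s+1}2^s\bar w/B$. Summing over $s$ proves (b). ∎

### 2.3 Stopping when computation is paid a wage

Let $S_0,S_1,\dots$ be a simulable Markov chain, absorbed at a bounded random stage $\iota$. Transition $i<\iota$ carries a random *charge* $y_i$, and generating it takes a random amount of work $w_i$. The charge includes a *wage* $\kappa$ per unit of work. At a stage $i<\iota$ one may stop at a cost $z_i=z(S_i)\in[0,u]$. Put $z_\iota=0$, and $w_i=0$ for $i\ge\iota$. We assume the following for some $\gamma>0$.

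(i) For $i<\iota$, we have $w_i\ge1$ and $\kappa w_i\le y_i\le2\gamma$. Also $y_i\ge\gamma$ unless $i+1=\iota$.

(ii) The process $(z_i)$ is a supermartingale.

(iii) Estimates of $z_i$ in $[0,u]$ are available, with mean absolute error at most $\zeta\gamma$, where $\zeta>0$ is sufficiently small in terms of $u/\gamma$. They are not counted as work.

**Theorem 1.** *Under (i)–(iii) there are a constant $C\ge1$, depending only on $u/\gamma$, and a randomized stopping rule $\sigma\le\iota$ that spends at most $C\gamma/\kappa$ work on simulation per stage. If $W$ is its total simulation work, then*

$$\mathbb E\Big[\sum_{i<\sigma}(y_i-\kappa w_i)+z_\sigma+\frac\kappa C\Big(\sum_{i<\sigma}w_i+W\Big)\Big]\le\min_\tau\mathbb E\Big[\sum_{i<\tau}y_i+(z_\tau+5\gamma)1\{\tau<\iota\}\Big],\tag{2}$$

*where $\tau\le\iota$ ranges over stopping times.*

The left side pays for all work, old and new, at the lower wage $\kappa/C$. On the right, the charges $y_i$ have coefficient exactly one. This is what lets us apply the theorem at many scales in succession.

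*Proof.* Scale so that $\gamma=1$, and put $\bar u=u+5$. Let $J_i$ be the optimal value from stage $i$ of the problem on the right of (2). For $i<\iota$ define

$$Q_i=\mathbb E[y_i+J_{i+1}\mid S_i],\qquad g_i=z_i+5-Q_i.$$

By (i) and (ii), $-2\le g_i\le\bar u$ and $Q_i\le\bar u+2$.

*The vote.* Consider the rule that continues at stage $i$ and is optimal afterwards. By (i), it is still running at stage $i+m$ with probability at most $(\bar u+2)/m$. Forcing a stop there changes $Q_i$ by at most $\bar u(\bar u+2)/m$. By Lemma 1, there are $m$ and $N$, depending only on $u$, such that an $N$-ary simulation tree of depth $m$ estimates $g_i$ with mean absolute error at most $1/20$.

Vote yes if the estimate is at most $1/2$. Then $p\ge9/10$ when $g_i\le0$, and $p\le1/10$ when $g_i\ge1$. The expected work of a vote is at most $N^m\mu_i/\kappa$, where

$$\mu_i\triangleq\kappa\,\mathbb E[w_i+\dots+w_{i+m-1}\mid S_i].$$

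*The rule.* Put $C_1=(\bar u+1)c_0N^m$ and $C=2m^2C_1$. At each stage run the test with budget $B=C/\kappa$, and stop if it accepts. Let $\alpha_i$ be the acceptance probability given $S_i$.

The expected regret of the decision at stage $i$ is $\alpha_ig_i^++(1-\alpha_i)g_i^-$. We bound it in three cases.

- If $g_i\le0$, it is at most $2\alpha_i$, by Lemma 3(a).
- If $0<g_i<1$, it is at most $\alpha_i$.
- If $g_i\ge1$, it is at most $\bar uc_0N^m\mu_i/C$, by Lemma 3(b).

By Lemma 3(c), the test's expected work, paid at wage $\kappa/C$, costs at most $c_0N^m\mu_i/C+2\alpha_i$. Regret and wages together are thus at most $4\alpha_i+C_1\mu_i/C$.

The expected cost of a rule exceeds $J_0$ by the expected sum of its regrets. Writing $P=\mathbb P(\sigma<\iota)$, we obtain

$$\mathbb E\Big[\sum_{i<\sigma}y_i+z_\sigma+\frac\kappa CW\Big]+5P\le J_0+4P+\frac{1}{2m^2}\,\mathbb E\sum_{i\le\sigma,\ i<\iota}\mu_i.\tag{3}$$

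Let the chain run on after $\sigma$. Given $S_i$, the event $\{\sigma\ge i\}$ is independent of the later transitions. Each $w_j$ occurs in at most $m$ of the sums defining the $\mu_i$, and $\kappa w_j\le2$. Hence

$$\mathbb E\sum_{i\le\sigma,\ i<\iota}\mu_i\le m\kappa\,\mathbb E\sum_{j<\sigma}w_j+2m^2P.$$

On substituting in (3), the terms in $P$ cancel. Since $1/(2m)+1/C\le1$, inequality (2) follows. ∎

## 3 An approximation scheme for projects with setup costs

Fix $\varepsilon\le1/20$ with $1/\varepsilon$ an integer, and put $G=4/\varepsilon^2$ and $M=G^{G/\varepsilon}$. Given $a_1\in[(MG)^{-1},1]$, define for $\ell\ge1$

$$a_\ell=a_1(MG)^{\ell-1},\qquad b_\ell=Ma_\ell,\qquad u_{\ell-1}=\varepsilon a_\ell.$$

Then $u_\ell=4b_\ell/\varepsilon=MGu_{\ell-1}$.

A $T$-period instance is *separated, with $L$ levels,* if all one-period costs are at most $u_0$ and each project has $d_k\in[a_\ell,b_\ell]$ for some $\ell\le L$. We call $\ell$ the *class* of the project. Idling has class $0$. If a class is empty, we add to it a copy of the idle option with setup cost $b_\ell$; this does not change the optimal expected cost OPT. Sections 3.1 and 3.2 concern separated instances.

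### 3.1 Blocks and nested values

We partition time into nested *blocks*, independently of the actions. The $0$-blocks are the single periods. Given the $(\ell-1)$-blocks, we group them into consecutive *$\ell$-phases* as follows.

Suppose an $\ell$-phase starts in period $t$. For a project $k$ of class $\ell$, let its *expiry* $e(k)$ be the first $s\ge t$ with $c_t(k)+\dots+c_s(k)\ge b_\ell$, or $\infty$ if there is none. We draw a *leader* $k^*$ of class $\ell$ such that, given the history before the draw,

$$\mathbb P\big(e(k^*)\ge e(k)\big)\ge1/4\quad\text{for every $k$ of class $\ell$.}\tag{4}$$

This is done as in [12]. Simulate polynomially many futures, and let $\hat A(j,k)$ be the frequency of $e(j)\ge e(k)$. Since $\hat A(j,k)+\hat A(k,j)\ge1$, the minimax theorem gives a distribution $x$ with $\sum_jx_j\hat A(j,k)\ge1/2$ for all $k$. Compute $x$ by linear programming and draw $k^*$ from it. With enough samples the expected largest error in $\hat A$ is at most $1/4$, which yields (4).

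The phase ends with the $(\ell-1)$-block containing $e(k^*)$, or at the horizon if $e(k^*)=\infty$. We form the $\ell$-blocks by cutting the sequence of $\ell$-phases after every $1/\varepsilon$ phases, with an independent uniform offset. The $(\ell-1)$-blocks within an $\ell$-block are its *children*. We adjoin all these draws to the environment, which can still be simulated in polynomial time.

Let $v$ assign to each $(\ell-1)$-block a nonnegative number determined in its first period. The *level-$\ell$ problem with prices $v$* lasts for one $\ell$-block. Its options are the class-$\ell$ projects and one more option, $\star$, which stands for delegating to the lower classes. Option $\star$ has setup cost $u_{\ell-1}$. It costs $v$ in the first period of each child, and nothing in other periods. In the *inflated* version of this problem, project $k$ has setup cost

$$\bar d_k\triangleq d_k+18u_{\ell-1}\le(1+18\varepsilon)d_k\le2d_k.$$

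The *fallback* policy uses the leader of each phase through its expiry, and $\star$ for any remaining periods of the phase. It never pays a price $v$. Even with inflated setups, a phase costs it at most $2b_\ell+(b_\ell+u_0)+u_{\ell-1}\le4b_\ell$. Started afresh in any period, it therefore finishes the block for at most $u_\ell$.

The fallback also defines an actual policy with the same bound: replace $\star$ by the level-$(\ell-1)$ fallback, and idle at level $0$.

Put $\kappa_0=u_0/T$. We define *nested values*, each conditional on the history in the first period of its block. For the $0$-block $\{t\}$, let $V_0=c_t(0)+\kappa_0$. For an $\ell$-block, let $V_\ell$ be the optimal value of the inflated level-$\ell$ problem with prices $V_{\ell-1}$, when $\star$ is initially set up.

**Lemma 4.** *The expected sum of $V_L$ over all $L$-blocks is at most $(1+29\varepsilon)\mathrm{OPT}+u_0$.*

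*Proof.* Let $\pi$ be an optimal deterministic policy that ignores the adjoined draws. Let $F_\ell$ be the expected cost of its class-$\ell$ sessions, including setups, and let $n_\ell$ be their expected number. Thus $a_\ell n_\ell\le F_\ell$ for $\ell\ge1$.

Say that the start of an $\ell$-phase *cuts* a class-$\ell$ session if the session contains both that period and the preceding one. Give the cut weight $d_k$, where $k$ is the session's project. If $e(k^*)\ge e(k)$, then either the session ends within this phase, or it incurs one-period costs of at least $b_\ell\ge d_k$ within it. By (4), the expected total weight of the cuts is at most $4F_\ell$. Because of the random offset, the cuts at starts of $\ell$-blocks have expected weight at most $4\varepsilon F_\ell$.

Let $\Phi_\ell$ be the expected sum of $V_\ell$ over those $\ell$-blocks in whose first period $\pi$ uses a class at most $\ell$. In such a block, play the inflated level-$\ell$ problem as follows. Use $\star$ while $\pi$ uses a lower class, and copy $\pi$ while it uses class $\ell$. Once $\pi$ starts a session of a higher class, finish with the fallback.

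Summed over these blocks, the expected payments are at most:

- $\Phi_{\ell-1}$ for the prices;
- $(1+18\varepsilon)F_\ell$ for the class-$\ell$ sessions, and $8\varepsilon F_\ell$ for setups repeated at block starts;
- $u_{\ell-1}n_\ell\le\varepsilon F_\ell$ for the returns to $\star$;
- $u_\ell\sum_{j>\ell}n_j$ for the fallbacks.

Hence $\Phi_\ell\le\Phi_{\ell-1}+(1+27\varepsilon)F_\ell+u_\ell\sum_{j>\ell}n_j$. Sum over $\ell$, using $\Phi_0\le F_0+u_0$ and $\sum_{\ell<j}u_\ell\le2\varepsilon a_j$. ∎

### 3.2 Policies for separated instances

We construct *generations* $r=0,1,\dots$ of policies. Policy $\pi^r_\ell$ serves one $\ell$-block, starting afresh, and $v^r_\ell$ denotes its conditional expected cost in the block's first period. Generation $0$ consists of the fallbacks. Suppose that generation $r$ has been defined and runs in polynomial time.

**Taking over a block.** Let $z_t\le u_\ell$ be the optimal cost of finishing the uninflated level-$\ell$ problem with prices $v^r_{\ell-1}$, starting afresh in period $t$. Put $z_t=0$ after the block. The process $z_t$ is a supermartingale: a policy started in period $t$ can be joined in period $t+1$ by postponing its current setup.

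Polynomially many independent runs of $\pi^r_{\ell-1}$ estimate a price to any inverse-polynomial mean absolute error. Treat these estimates as the observed prices. This changes the expected cost of any policy by at most $T$ times that error. Since $u_\ell/u_{\ell-1}$ is a constant, Lemma 2 applies.

Put $\gamma_\ell=2u_{\ell-1}$. For any fixed $\zeta\in(0,1/4]$ we thus obtain, in polynomial time:

- an estimate $\hat z_t\in[0,u_\ell]$ with mean absolute error at most $\zeta\gamma_\ell$;
- a *takeover policy* that finishes the block at expected cost at most $z_t+\gamma_\ell/4$.

To execute the takeover policy, we implement $\star$ by $\pi^r_{\ell-1}$ when it is in use in a child's first period, and by the level-$(\ell-1)$ fallback when it is entered later in a child. Either is abandoned if $\star$ is left. The price covers the expected cost in the first case, and the setup cost of $\star$ covers it in the second.

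**Deciding when to take over.** We now define a *procedure* $\mathcal A_\ell$ that runs on an $\ell$-block. In each period it records a *nominal cost* and an amount of work. The work is one unit, plus the work of all periods simulated in its tests and in those of its subprocedures. Computing an estimate $\hat z_t$ is not counted as work. The *charge* of $\mathcal A_\ell$ is its nominal cost plus $\kappa_\ell$ times its work, where

$$\kappa_\ell=\kappa_0C^{-\ell}$$

and $C$ is the constant of Theorem 1 for $u/\gamma=MG/2+2$. We maintain the invariant that the charge of $\mathcal A_\ell$ in any one period is at most $2u_\ell$.

Procedure $\mathcal A_0$ records the nominal cost $c_t(0)$, so it satisfies the invariant.

For $\ell\ge1$, procedure $\mathcal A_\ell$ runs $\mathcal A_{\ell-1}$ on successive children and divides this run into stages. A stage ends once the charge of $\mathcal A_{\ell-1}$ within it reaches $\gamma_\ell$, or when the block ends. The state at the start of a stage consists of the environment history and the memory of $\mathcal A_{\ell-1}$. By the invariant, condition (i) of Section 2.3 holds with $\gamma=\gamma_\ell$ and $\kappa=\kappa_{\ell-1}$. Conditions (ii) and (iii) hold for the stopping cost that equals $z_t+2\gamma_\ell$ within the block and $0$ after it.

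At the start of each stage, $\mathcal A_\ell$ applies the rule of Theorem 1. If it stops in period $t$, it draws a fresh estimate and records the nominal cost $\hat z_t+\gamma_\ell$. It then ceases to run $\mathcal A_{\ell-1}$, and records only the unit of work in each remaining period of the block.

A test uses at most $\gamma_\ell/\kappa_\ell$ work. The charge of one period is therefore at most $2u_{\ell-1}+\gamma_\ell+(u_\ell+\gamma_\ell)\le2u_\ell$, as required.

Policy $\pi^{r+1}_\ell$ runs $\mathcal A_\ell$. In each period it follows the takeover policy of the highest level that has stopped in its current block, and it idles if there is none. The expected nominal cost recorded at a stop is at least $z_t+3\gamma_\ell/4$, which covers an uninterrupted takeover. Hence

$$v^{r+1}_\ell\le x_\ell,$$

where $x_\ell$ is the conditional expected total charge of $\mathcal A_\ell$ on the block.

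The work in any period is surely at most $1+\sum_{\ell\le L}\gamma_\ell/\kappa_\ell$, which is polynomial in $T$ and $2^L$. Each unit of work entails polynomial-time bookkeeping and $O(L)$ estimates $\hat z$. These estimates call only generation $r$. Thus generation $r+1$ also runs in time polynomial in $K$, $T$ and $2^L$.

The next lemma shows that a constant number of generations suffices. Put

$$\rho=\frac{a_\ell}{u_\ell}=\frac{\varepsilon}{4M},\qquad R_1=\frac2\rho,\qquad R_{r+1}=R_r-\rho(R_r-1).$$

**Lemma 5.** *For all $r\ge1$ and all $\ell$-blocks, $v^r_\ell\le R_rV_\ell$.*

*Proof.* We use induction on the generation. Fix $r\ge0$ and consider the procedures of generation $r+1$. We show by induction on $\ell$ that $x_\ell\le R_{r+1}V_\ell$. For $\ell=0$ we have $x_0=V_0$.

Let $\ell\ge1$. Upon a stop in period $t$, the recorded nominal cost and the wages for the remaining periods have expectation at most

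$$z_t+\tfrac54\gamma_\ell+T\kappa_\ell\le z_t+2\gamma_\ell.$$

So $x_\ell$ is at most the left side of (2).

Let $\tau$ be the first period in which an optimal policy for $V_\ell$ does not use $\star$, or the period after the block if there is none. Let $E$ be the event that $\tau$ lies in the block. On the right of (2), use the rule that stops at the first stage boundary at or after $\tau$. This delay adds at most $2\gamma_\ell$ to the charges, only on $E$, and does not increase the expectation of $z$.

Next, bound the charge before $\tau$ by the full charges of the children that begin before $\tau$. Whether a child does so is known in its first period. Therefore

$$x_\ell\le\mathbb E\Big[\sum_{\text{children begun before }\tau}x_{\ell-1}+(z_\tau+9\gamma_\ell)1_E\Big].\tag{5}$$

Let $U$ be the conditional expected cost, from $\tau$ on, of the optimal policy for $V_\ell$. Then

$$V_\ell=\mathbb E\Big[\sum_{\text{children begun before }\tau}V_{\ell-1}+U1_E\Big].\tag{6}$$

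On $E$ this policy sets up some project $k$ in period $\tau$, and it could have used the fallback instead. Hence $a_\ell\le\bar d_k\le U\le u_\ell$.

If $r=0$, then $z_\tau+9\gamma_\ell\le2u_\ell\le R_1U$. If $r\ge1$, evaluate the same continuation with the true setup costs and the prices $v^r_{\ell-1}\le R_rV_{\ell-1}$. Since $d_k+9\gamma_\ell=\bar d_k$, we get

$$z_\tau+9\gamma_\ell\le\bar d_k+R_r(U-\bar d_k)\le\big(R_r-\rho(R_r-1)\big)U=R_{r+1}U.$$

Comparing (5) with (6) completes the induction. ∎

**Theorem 2.** *For fixed $\varepsilon$, every separated instance has a policy of expected cost at most $(1+\varepsilon)(1+29\varepsilon)\mathrm{OPT}+1$ whose worst-case running time is polynomial in $K$, $T$ and $2^L$.*

*Proof.* Since $R_{r+1}-1=(1-\rho)(R_r-1)$, some $r$ depending only on $\varepsilon$ has $R_r\le1+\varepsilon$. Run $\pi^r_L$ on each $L$-block, and apply Lemmas 4 and 5 with $u_0\le\varepsilon$. ∎

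### 3.3 Arbitrary setup costs and discounting

We can now prove the main theorem.

**Theorem 3.** *Consider problem (1) with arbitrary setup costs $d_1,\dots,d_K>0$ and an observed, action-independent environment given by a simulator. For every $\varepsilon>0$ there is a randomized nonanticipative policy $\pi$ with $f^\pi\le(1+\varepsilon)f^*$. It uses at most $(2KH)^{q(\varepsilon)}$ operations and simulator calls per period, where $q(\varepsilon)$ depends only on $\varepsilon$.*

*Proof.* We remove the restrictions of Theorem 2 in three steps. Each loses a factor $1+O(\varepsilon)$, and rescaling $\varepsilon$ then gives the claim.

*Step 1: costs of bounded range.* Consider a $T$-period instance with $1\le d_k\le\Delta$ for $k\ge1$, and one-period costs at most $2\Delta$. Take $a_1=(MG)^{-\xi}$ with $\xi$ uniform on $[0,1]$. Raise each setup cost lying in a gap $(b_\ell,a_{\ell+1})$ to $a_{\ell+1}$. A given setup cost is raised with probability $\ln G/\ln(MG)\le\varepsilon/G$, and by a factor of at most $G$. The optimum thus grows by a factor of at most $1+\varepsilon$ in expectation.

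Split each period into $\lceil2\Delta/u_0\rceil$ subperiods that share its costs equally. This does not increase the optimum. Conversely, given a policy for the split instance, run it through the subperiods of the current period, and use the option with the least one-period cost among those it visits. This increases neither setup costs nor one-period costs.

The resulting instance is separated, with $L=O(\log2\Delta)$. Theorem 2 gives expected cost at most $(1+O(\varepsilon))\mathrm{OPT}+1$, in time polynomial in $K$, $T$ and $\Delta$.

*Step 2: arbitrary costs over periods $1,\dots,T$.* Let $m_t=\min_k(d_k+c_t(k))$ be the cost of serving period $t$ on its own, and put $\Gamma_t=m_1+\dots+m_t$. While $\Gamma_t=0$ we idle at no cost.

Put $\Lambda=(eT)^{1/\varepsilon}$ and $\theta_j=\Lambda^{j+\xi'}$ for $j\in\mathbb Z$, with $\xi'$ uniform on $[0,1]$. *Era $j$* consists of the periods with $\theta_{j-1}<\Gamma_t\le\theta_j$. When it begins, we start afresh on the following instance:

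- projects with $d_k>\theta_j$ are deleted;
- the other projects' setup costs are raised to at least $\delta_j=\varepsilon\theta_{j-1}/T^2$;
- one-period costs are capped at $2\theta_j$, and are zero after the era.

The cap can be implemented. When it binds, serve the period on its own for $m_t\le\theta_j$, and repeat the interrupted setup for at most $\theta_j$. In units of $\delta_j$, Step 1 applies with $\Delta=\Lambda T^2/\varepsilon$, which is polynomial in $T$.

To bound the optima of these instances, let $Z$ be the realized cost of an optimal policy. Since $Z\ge m_t$ for every $t$, we have $\Gamma_T\le TZ$. In era $j$, copy that policy as long as its cost from period 1 through the current period is at most $\theta_j$. Serve each later period of the era on its own.

If the era is the last one and $Z\le\theta_j$, this costs at most $Z$. Otherwise it costs at most $2\min(\theta_j,Z)$, and $\theta_j<TZ$. Averaging over $\xi'$ gives

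$$\mathbb E_{\xi'}\sum_{j:\,\theta_j<TZ}\min(\theta_j,Z)=\frac1{\ln\Lambda}\int_0^{TZ}\min(\theta,Z)\,\frac{d\theta}\theta=\varepsilon Z.$$

The raised setups and the additive term of Step 1 contribute at most $(T+1)\delta_j$ for each era that occurs. Such eras have $\theta_{j-1}<\Gamma_T$, so these contributions total at most $4\varepsilon\Gamma_T/T\le4\varepsilon Z$. We obtain expected cost at most $(1+O(\varepsilon))\mathrm{OPT}$, in time polynomial in $K$ and $T$.

*Step 3: discounting.* Adjoin an independent lifetime, so that the system is alive in period $t$ with probability $\beta^t$. Death is observed when it occurs, and later one-period costs are zero. Then (1) is the expected undiscounted cost incurred while alive.

Cut time into windows of $T=\lceil H/\varepsilon\rceil$ periods with a uniform random offset, and apply Step 2 afresh in each window. Take any policy, let it idle after death, and make it repeat its current setup at the start of each window. A session begun while alive has its setup repeated at most $H/T\le\varepsilon$ times in expectation. The expected sum of the windows' optima is therefore at most $(1+\varepsilon)f^*$.

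In the discounted problem we run the resulting policy, always reporting to it that the actual system is alive. Its loss equals its expected cost while alive, which is at most $(1+O(\varepsilon))f^*$. ∎

## 4 Hardness of higher accuracy

**Theorem 4.** *Consider independent, explicitly given finite-state projects with action-independent dynamics and a common setup cost, where all costs and $H$ are polynomially bounded in the input size $n$. For some constant $c$, approximating $f^*$ within a factor $1+n^{-c}$ is PSPACE-hard. A scheme as in Theorem 3 with time polynomial in $n$ and $1/\varepsilon$ would imply PSPACE $=$ BPP.*

*Proof.* Deciding a quantified Boolean formula remains PSPACE-complete when each variable occurs at most three times in its CNF matrix. To see this, replace the occurrences by innermost existential copies, tied to the original variable by a cycle of implications.

We use the public-coin protocol of Shamir [21], in Shen's form [22], over a field of characteristic two and polynomial size. In each round the prover sends a univariate polynomial, here of degree at most three, and the verifier then draws a random field element. A true formula is accepted with probability one under the honest prover. A false one is accepted with probability at most $1/2$ under any prover. If the verifier may reread its earlier coins, it needs to store only a constant number of field elements.

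The protocol is therefore a walk in a layered acyclic graph of polynomial size, from a source to an accepting sink. Some edges carry a label that prescribes the value of one coin bit already drawn. An edge is *open* if it is unlabelled or its label is correct, and the prover chooses among the open edges. The coins of a round are drawn at a designated layer, whose outgoing edges are unlabelled and offer no choice.

Replace each labelled edge by a path of three edges, with the label on the middle one. Number the nodes in layer order, from source $0$ to sink $T/2$, so that the ends of each labelled edge are consecutive. Represent edge $(x,y)$ by the interval of periods $2x,\dots,2y-1$. A set of open edges then forms a source–sink path exactly when its intervals tile $\{0,\dots,T-1\}$.

Create one project for each unlabelled edge. Create one project for each coin bit, which owns all the edges labelled by that bit. Distinct intervals of one project are disjoint and nonadjacent. The state of a project is a clock, together with the bit in the case of a coin project. The bit is drawn in period $2x$, where $x$ is the last node of its designated layer. The projects are thus independent and uncontrolled. Each message of the prover is fixed before the coins of its round appear, and is chosen after the earlier coins have appeared.

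Let the setup cost be $d=2T$. In the interval of one of its open edges, a project earns $1$ per period of work, plus $d/2$ in each of the interval's first and last periods. In all other periods work on it earns $-d$.

The undiscounted net reward of a session is at most the sum, over its maximal runs inside open intervals, of the run's reward minus $d$. A run covering a whole interval contributes that interval's length. Any other run contributes at most $T+d/2-d=0$. So a tiling earns $T$, and every other schedule earns at most $T-1$. The optimal expected net reward is therefore $T$ for a true formula and at most $T-1/2$ for a false one.

With $H=10dT^2$, discounting changes these values by at most $1/10$. The loss of a policy is the optimal reward without setups, which is computable in polynomial time, minus the policy's net reward. Idling shows that $f^*\le T(T+1)$. Relative accuracy $1/(20T(T+1))$ therefore separates the two cases. Finally, a polynomial-time policy with this accuracy could be simulated for $T$ periods, polynomially many times, to decide the formula with bounded error. ∎
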